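# When feasibility implies optimality: line search SQP methods that test only the constraint violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sequential quadratic programming (SQP) method can be globalized by the constraint violation alone. We consider bounded SQP sequences with bounded multipliers, bounded and uniformly positive definite matrices, and nonsummable step sizes. If the feasible set has no tangent chord, then for smooth data every such sequence that becomes feasible has only KKT accumulation points. For compact, connected and regular equality constrained sets, this condition is also necessary if the conclusion is to hold for every objective. For generic equality constrained problems with at least three constraints, and matrices given by a fixed smooth function of the iterate, asymptotic feasibility forces convergence to a KKT point even if chords exist. The number three is sharp. These results lead to a line search that never evaluates the objective. Under the same boundedness assumptions, it needs $\mathcal O(\varepsilon^{-2})$ iterations whenever the constraints include quadratic equations whose solution set contains no line. It eventually accepts superlinearly convergent steps without second-order corrections.

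*MSC:* 90C30, 90C55, 65K05

*Keywords:* SQP; Line search; Constraint violation; Global convergence; Genericity; Maratos effect

## 1. Introduction

Our subject is the nonlinear program

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I,
$$

where $x\in\mathbb R^n$, $\mathcal E=\{1,\dots,m_e\}$ and $\mathcal I=\{m_e+1,\dots,m\}$. Its constraint violation and feasible set are

$$
h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\},\qquad \mathcal F=\{x:h(x)=0\}.
$$

SQP methods usually judge a trial point by both $f$ and $h$. The two values are combined in a penalty function [10], compared with a filter [6], or tested separately [8,12,16]. Xue, Shen and Pu [17] gave a line search method of the last kind. Each of its steps must bring $h$ below a reference value, which is relaxed by a harmonic sequence. The objective is tested only when $h$ is of higher than second order in the length of the search direction. The test on $f$ thus has a small role, and one may ask whether it is needed at all.

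Objective values can be avoided by using small or diminishing step sizes [1,5]. Gratton and Toint [9] avoid them by computing AdaGrad step sizes from projected gradients. Their first-order method for equality constraints has the complexity $\mathcal O(\varepsilon^{-2})$ that is known for SQP with a merit function [4]. Our question is different. We let the step sizes be arbitrary apart from nonsummability, and ask when convergence of $h$ to zero already forces optimality. We know of no earlier answer.

The answer is geometric. A *tangent chord* is a nonzero step from one feasible point to another that satisfies the linearized constraints. Under the boundedness assumptions of [17], restated as A1–A3 below, we prove the following.

- If there is no tangent chord, feasibility forces optimality for every smooth objective. If a compact, connected and regular equality constrained set has one, the implication fails for some objective (Theorems 1 and 2).
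- A backtracking search on $h$ alone converges when there is no tangent chord. With $r-1$ test points per trial step, it converges in $\mathcal O(\varepsilon^{-r})$ iterations if the constraints include polynomial equations of degree at most $r$ whose solution set contains no line (Theorems 3 and 4).
- If $3m_e>2n$, almost every quadratic perturbation of smooth constraints has no tangent chord (Theorem 5).
- For generic equality constrained problems, with matrices given by a fixed smooth function of the iterate, three constraints suffice in any dimension. Two suffice for backtracking (Theorem 6).
- For arbitrary step sizes, the thresholds $3m_e>2n$ and $m\ge3$ are sharp (Theorem 7).
- The search avoids the Maratos effect [13] without correction steps (Theorem 8).

The use of Sard's theorem and of interpolated paths to study limit sets comes from stochastic approximation [2]. The index argument in Section 4 extends that of Smale [15] from gradient flows to flows with jumps. Conditions related to the absence of tangent chords are studied in differential topology [7].

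Throughout, "smooth" means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $A(x)=\nabla c(x)\in\mathbb R^{n\times m}$. We write $f_k=f(x_k)$ and $h_k=h(x_k)$.

Section 2 states the algorithm, and Section 3 treats global convergence. Generic problems are studied in Section 4 and local convergence in Section 5. The last section contains examples.

## 2. Algorithm

Given $x_k$ and a symmetric positive definite matrix $B_k$, the direction $d_k$ solves

$$
\mathrm{QP}(x_k)\qquad \min_d\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \ell(x_k;d)=0,
$$

where

$$
\ell(x;d)=\sum_{i\in\mathcal E}|c_i(x)+\nabla c_i(x)^Td|+\sum_{i\in\mathcal I}\max\{0,c_i(x)+\nabla c_i(x)^Td\}.
$$

A multiplier $\lambda_k$ of this subproblem satisfies

$$
\nabla f(x_k)+B_kd_k+A(x_k)\lambda_k=0,\qquad \lambda_{k,i}\big(c_i(x_k)+\nabla c_i(x_k)^Td_k\big)=0, \tag{1}
$$

with $\lambda_{k,i}\ge0$ for $i\in\mathcal I$.

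An *SQP sequence* is an infinite sequence $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ and $\alpha_k\in(0,1]$. We call it *admissible* if

$$
\sum_k\alpha_k=\infty\qquad\text{and}\qquad h_k\to0.
$$

No rule for choosing $\alpha_k$ is assumed in this definition.

**Definition 1.** A *tangent chord* is an ordered pair $(a,b)$ of distinct feasible points with $\ell(a;b-a)=0$.

For regular equality constraints, there is no tangent chord exactly when each affine tangent space of $\mathcal F$ meets $\mathcal F$ only at its point of contact.

The following method will be shown to produce admissible sequences.

**Algorithm A.** Choose $x_0\in\mathbb R^n$, $\mu>0$, $\eta,t\in(0,1)$ and an integer $\nu\ge1$. Set $k=0$.

*Step 1.* Choose $B_k$ and solve $\mathrm{QP}(x_k)$. If $d_k=0$, stop: $x_k$ is a KKT point.

*Step 2.* Set $R_k=\max\{h_k,\ \mu/(k+1)\}$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,t,t^2,\dots\}$ such that

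$$
h\Big(x_k+\frac j\nu\,\alpha d_k\Big)\le\Big(1-\eta\,\frac j\nu\,\alpha\Big)R_k,\qquad j=1,\dots,\nu. \tag{2}
$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

**Remark 1.** The main case is $\nu=1$. Then (2) is the violation test of [17] with a simpler reference value, and the harmonic sequence is also taken from [17]. The switching condition, the objective test and the second-order correction of that paper are omitted. We use $\nu>1$ only for polynomial constraints of degree above two.

## 3. Global convergence

We use the following assumptions.

**A1** The sequence $\{x_k\}$ is bounded.

**A2** The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

**A3** Every $\mathrm{QP}(x_k)$ is consistent, and there are $\delta,M>0$ such that $\delta I\preceq B_k\preceq MI$ and $\|\lambda_k\|_\infty\le M$ for all $k$.

By (1), the directions are then bounded. We fix a compact convex set $S$ containing all points $x_k$ and $x_k+d_k$. The residual of the KKT conditions of (P) at $(x_k,\lambda_k)$ is $\mathcal O(\|d_k\|)$. Thus, if $d_k\to0$ along a subsequence, its accumulation points belong to the closed set $\mathcal K$ of KKT points that have a multiplier with $\|\lambda\|_\infty\le M$.

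**Lemma 1.** *Under A1–A3 there is a constant $L\ge\delta$ such that*

$$
h(x_k+\alpha d_k)\le(1-\alpha)h_k+L\alpha^2\|d_k\|^2,\qquad \alpha\in[0,1]. \tag{3}
$$

*Moreover, if $\alpha_k\le\delta/(4L)$ and $4Mh_k\le\delta\|d_k\|^2$, then*

$$
f_{k+1}\le f_k-\tfrac12\delta\alpha_k\|d_k\|^2. \tag{4}
$$

**Proof.** Convexity of $\ell(x_k;\cdot)$ gives

$$
\ell(x_k;\alpha d_k)\le(1-\alpha)h_k, \tag{5}
$$

and Taylor's theorem on $S$ gives (3). By (1),

$$
\nabla f(x_k)^Td_k=-d_k^TB_kd_k+\lambda_k^Tc(x_k)\le-\delta\|d_k\|^2+Mh_k.
$$

For $L$ large enough we also have $f_{k+1}\le f_k+\alpha_k\nabla f(x_k)^Td_k+L\alpha_k^2\|d_k\|^2$, and (4) follows. □

**Lemma 2.** *Suppose that an admissible sequence satisfies A1–A3 and $s_k\to0$. Then it has a KKT accumulation point. If $f$ and $c$ are smooth, then $\{f_k\}$ converges and every accumulation point is a KKT point.*

**Proof.** Fix $\varepsilon>0$. Since $\alpha_k\|d_k\|\to0$ and $h_k\to0$, Lemma 1 shows that for all large $k$,

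$$
\|d_k\|\ge\varepsilon\quad\Longrightarrow\quad f_{k+1}\le f_k-\tfrac12\delta\varepsilon\|s_k\|. \tag{6}
$$

As $f$ is bounded on $S$ and $\sum\alpha_k=\infty$, we get $\liminf\|d_k\|=0$. This proves the first claim.

Let the data be smooth. A KKT point $x$ with active set $J$ gives a critical point of the function $(x,\lambda_J)\mapsto f(x)+\lambda_J^Tc_J(x)$, with critical value $f(x)$. By Sard's theorem, $f(\mathcal K)$ has measure zero.

If $\{f_k\}$ does not converge, choose $y\notin f(\mathcal K)$ strictly between its lower and upper limits. Infinitely many indices satisfy $f_k\le y<f_{k+1}$. Along them, $d_k\to0$ by (6), and $f_k\to y$ because $s_k\to0$. Hence $y\in f(\mathcal K)$, a contradiction.

Finally, suppose that $\bar x\notin\mathcal K$ is an accumulation point. Choose a closed ball $U$ with centre $\bar x$ and radius $2\rho$ that misses $\mathcal K$. There is $\varepsilon>0$ such that $\|d_k\|\ge\varepsilon$ for all large $k$ with $x_k\in U$. Since $\liminf\|d_k\|=0$, the sequence passes infinitely often from the concentric ball of radius $\rho$ to the exterior of $U$. By (6), each late passage reduces $f$ by at least $\delta\varepsilon\rho/2$. This contradicts the convergence of $\{f_k\}$. □

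**Theorem 1.** *Suppose that there is no tangent chord. Then every admissible sequence satisfying A1–A3 has a KKT accumulation point. If $f$ and $c$ are smooth, all its accumulation points are KKT points.*

**Proof.** Let $(a,b)$ be an accumulation point of $\{(x_k,x_{k+1})\}$. Both points are feasible, and $\ell(a;b-a)=0$ by (5). Hence $a=b$. Thus $s_k\to0$, and Lemma 2 applies. □

For the converse, let $\mathcal I=\emptyset$, let the data be smooth, and put $p=n-m\ge1$. Let $B(x)$ be a smooth field of symmetric positive definite matrices. Where $A(x)$ has rank $m$, the solution $d(x)$ of the subproblem with matrix $B(x)$ is a smooth vector field, whose zeros are the KKT points. Its local flow $\varphi_\tau$ satisfies

$$
c(\varphi_\tau(x))=e^{-\tau}c(x). \tag{7}
$$

On $\mathcal F$, it is the negative gradient flow of $f$ in the metric $B$. SQP steps with $B_k=B(x_k)$ are Euler steps for this flow.

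A *jump* is a pair $(a,\alpha)$ with $a\in\mathcal F$, $d(a)\ne0$ and $\alpha\in(0,1]$, whose *landing point* $a+\alpha d(a)$ lies in $\mathcal F$.

**Lemma 3.** *Let $B(x)=I$, and let $(a,\alpha)$ be a jump with landing point $b$. Suppose that $T$ is a positive smooth function near $b$ and that the map*

$$
\Psi(x)=\varphi_{T(y)}(y),\qquad y=x+\alpha d(x),
$$

*satisfies $\Psi(a)=a$ and $\|D\Psi(a)\|<1/4$. Then there is an admissible sequence with $B_k=I$ and $h_k=\mathcal O(1/k)$ that satisfies A1–A3 and has no KKT accumulation point.*

**Proof.** The orbit segment $\Gamma$ from $b$ to $a$ lies in $\mathcal F$ and contains no zero of $d$. Choose $\rho>0$ so small that $\|\Psi(x)-a\|\le\|x-a\|/4$ for $\|x-a\|\le\rho$, and that the corresponding orbit segments lie in a compact subset of the domain of $d$.

We build the sequence in rounds $j=0,1,\dots$, beginning at $a$. Round $j$ starts at a point $x$ with $\|x-a\|\le2^{-j}\rho$. It takes one step of size $\alpha$, which leads to $y$, and then $2^jN$ equal steps of total size $T(y)$.

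Euler's method has first-order global error. So for a large $N$, independent of $j$, these step sizes are at most one and the error is at most $2^{-j-2}\rho$. The round therefore ends within $2^{-j-1}\rho$ of $a$.

The iterates of round $j$ have distance $\mathcal O(2^{-j})$ from $\Gamma$, and their indices are $\mathcal O(2^j)$. The multipliers are bounded because $A$ has full rank near $\Gamma$. Each round adds at least $\alpha$ to the sum of the step sizes. All claims follow. □

**Theorem 2.** *Let $\mathcal I=\emptyset$ and let $c$ be smooth. Suppose that both ends of a tangent chord lie in one compact connected component of $\mathcal F$ on which $A$ has rank $m$. Then there are a smooth objective and an admissible sequence with $B_k=I$ that satisfies A1–A3 and has no KKT accumulation point.*

**Proof.** Let $(a,b)$ be the chord and put $v=b-a$. Choose an embedded arc $\gamma:[0,\sigma_1]\to\mathcal F$ of unit speed with

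$$
\gamma(0)=b,\qquad\gamma(\sigma_1)=a,\qquad\gamma'(\sigma_1)=v/\|v\|.
$$

If $p=1$, the component is a circle and one of its two arcs will do. If $p\ge2$, take a short geodesic segment that arrives at $a$ in the direction $v$, and continue it backwards to $b$ by connectedness. In both cases the arc ends in a geodesic segment. Extend it slightly beyond its ends.

Choose a smooth orthonormal frame $e_1(\sigma),\dots,e_{n-1}(\sigma)$ of $\gamma'(\sigma)^\perp$ whose first $p-1$ vectors are tangent to $\mathcal F$. The formula $x=\gamma(\sigma)+\sum_jw_je_j(\sigma)$ defines coordinates near the arc. On the arc, $\nabla\sigma=\gamma'$ and $\nabla w_j=e_j$. With $z=(w_1,\dots,w_{p-1},c)$, the pair $(\sigma,z)$ is another coordinate system there, and the arc is given by $z=0$.

Let $\beta(\sigma)$ be smooth, positive, and equal to $2\|v\|$ on fixed neighbourhoods of the two ends. Near the arc, set

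$$
f=-\int_0^\sigma\beta(u)\,du+\frac12\sum_{j<p}w_j^2,
$$

and extend $f$ smoothly to $\mathbb R^n$. If $P$ is the orthogonal projector onto the null space of $A^T$, then

$$
d=\beta(\sigma)P\nabla\sigma-\sum_{j<p}w_jP\nabla w_j-A(A^TA)^{-1}c. \tag{8}
$$

On the arc, $d=\beta\gamma'$. Hence $(a,\frac12)$ is a jump that lands at $b$, and the flow takes $b$ to $a$ in time $T_0=\int_0^{\sigma_1}d\sigma/\beta(\sigma)$.

For $i,j<p$, we have on the arc

$$
\nabla w_j^TP\nabla\sigma=0,\qquad \nabla w_j^TP\nabla w_i=\delta_{ij},\qquad \nabla w_j^TA=0.
$$

By (7) and (8), the linearized equation for $z$ along the arc therefore has the form

$$
\dot\zeta=\big(-I+\beta(\sigma)G(\sigma)\big)\zeta,
$$

where the continuous matrix $G$ does not depend on $\beta$. Since $\beta\,d\tau=d\sigma$, Gronwall's inequality gives

$$
\|\zeta(T_0)\|\le\exp\big(-T_0+\sigma_1\max\|G\|\big)\|\zeta(0)\|.
$$

For $y$ near $b$, let $T(y)$ be the time near $T_0$ at which the orbit of $y$ meets the section $\{\sigma=\sigma_1\}$. As $z$ is a coordinate system on this section, the map $y\mapsto\varphi_{T(y)}(y)$ has derivative $\mathcal O(e^{-T_0})$ at $b$, uniformly in $\beta$.

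Making $\beta$ small in the middle of the arc makes $T_0$ arbitrarily large and leaves $d$ unchanged near $a$. Thus we can arrange $\|D\Psi(a)\|<1/4$, and Lemma 3 applies. □

Theorems 1 and 2 give the characterization.

**Corollary 1.** *Let $\mathcal I=\emptyset$, let $c$ be smooth, and let $\mathcal F$ be compact and connected, with $A$ of rank $m$ on $\mathcal F$. The following statements are equivalent.*

(i) *There is no tangent chord.*

(ii) *For every smooth $f$, every admissible sequence satisfying A1–A3 has a KKT accumulation point.*

(iii) *For every smooth $f$, every such sequence has only KKT accumulation points.*

**Remark 2.** The sequence in Theorem 2 has $h_k=\mathcal O(1/k)$, so all its steps pass (2) when $\nu=1$ and $\mu$ is large. We do not claim that backtracking selects these steps. A converse for Algorithm A itself is given in Theorem 4.

We now turn to Algorithm A.

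**Lemma 4.** *Under A1–A3, Step 3 is finite. With $\theta=t(1-\eta)/L$ and a constant $C_1$,*

$$
\alpha_k\ge\min\Big\{1,\frac{\theta R_k}{\|d_k\|^2}\Big\},\qquad \frac{\mu}{k+1}\le R_k\le\frac{C_1}{k+1}. \tag{9}
$$

*Every infinite run is admissible.*

**Proof.** By (3) and $h_k\le R_k$, test (2) holds whenever $\alpha\le1$ and $L\alpha\|d_k\|^2\le(1-\eta)R_k$. This proves finiteness and the first bound.

The sequence $\{R_k\}$ is nonincreasing. Hence $\alpha_k\ge\theta'R_k$ with $\theta'=\min\{1/R_0,\ \theta/(\operatorname{diam}S)^2\}$, and so $h_{k+1}\le(1-\eta\theta'R_k)R_k$. It follows that

$$
\frac1{R_{k+1}}\ge\min\Big\{\frac1{R_k}+\eta\theta',\ \frac{k+2}\mu\Big\}.
$$

Since $\eta\theta'\le1/R_0\le1/\mu$, induction gives $1/R_k\ge\eta\theta'(k+1)$. Finally, $h_k\le R_k\to0$ and $\alpha_k\ge\theta'\mu/(k+1)$. □

**Definition 2.** For a given $\nu$, the constraints are *curved of order* $r\ge2$ if, for each compact convex set $S$, there is $K$ such that

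$$
\|s\|^r\le K\Big(\ell(x;s)+\sum_{j=0}^\nu h\big(x+\tfrac j\nu s\big)\Big)\qquad\text{whenever } x,\ x+s\in S. \tag{10}
$$

This property is preserved when further equalities or inequalities are added.

**Theorem 3.** *Suppose that Algorithm A does not stop and that A1–A3 hold.*

(i) *If there is no tangent chord, or if the constraints are curved of some order, then some accumulation point is a KKT point. For smooth data, all of them are.*

(ii) *If the constraints are curved of order $r$, then $\min_{k<N}\|d_k\|\le CN^{-1/r}$ for all $N\ge1$. The constant $C$ depends only on $f,c,S,\delta,M$ and the parameters of the algorithm. Thus a KKT residual of at most $\varepsilon$ is reached in $\mathcal O(\varepsilon^{-r})$ iterations.*

**Proof.** The case without chords follows from Lemma 4 and Theorem 1. In the curved case, (2), (5), (9) and (10) give

$$
\|s_k\|^r\le K(\nu+2)C_1/(k+1).
$$

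Lemma 2 now proves (i).

By this bound and (9), there is $C_2$ such that $\|d_k\|\ge C_2(k+1)^{-1/r}$ implies both hypotheses of (4). For such an index, $\alpha_k\le1/4$, so (9) gives $\alpha_k\|d_k\|^2\ge\theta\mu/(k+1)$. Therefore

$$
f_{k+1}\le f_k-\frac{\delta\theta\mu}{2(k+1)}.
$$

Choose an integer $\Lambda$ with $\frac12\delta\theta\mu\log\Lambda>\max_Sf-\min_Sf$. For any $N\ge1$, this decrease cannot occur at every index with $N\le k+1<\Lambda N$. One of these indices therefore satisfies $\|d_k\|<C_2N^{-1/r}$, which proves (ii). □

The constant obtained here is exponential in $(\max_Sf-\min_Sf)/(\delta\theta\mu)$. The exponent $r$ cannot be improved; see Example 3.

**Theorem 4.** (i) *Suppose that some of the equality constraints are polynomials of degree at most $\nu+1$ whose common zero set contains no straight line. Then the constraints are curved of order $\nu+1$, so Theorem 3 applies for every objective.*

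(ii) *If $\mathcal I=\emptyset$ and $\mathcal F$ contains a line, then for some strongly convex quadratic objective and some starting point, Algorithm A with $B_k=I$ cycles between two points that are not KKT points.*

**Proof.** (i) Let $\tilde c$ collect these polynomials and put $r=\nu+1$. For $x\in S$ and $\|v\|=1$, write $\tilde c(x+\tau v)=\sum_{j=0}^ra_j(x,v)\tau^j$. The coefficients never vanish together, so the sum of their norms has a positive lower bound by compactness. Since $S$ is bounded, the coefficient norm of $q(\tau)=\tilde c(x+\tau s)$ is therefore at least a constant multiple of $\|s\|^r$.

By uniqueness in Hermite interpolation,

$$
\|q(0)+q'(0)\|_1+\sum_{j=0}^\nu\|q(j/\nu)\|_1
$$

is a norm on polynomials of degree at most $r$. Equivalence of norms gives (10).

(ii) Take $a\ne b$ on the line, $f(x)=\|x-(a+b)/2\|^2$ and $x_0=a$. The vector $-\nabla f(a)=b-a$ satisfies the linearized constraints, so it solves the subproblem. It is nonzero, so $a$ is not a KKT point. The unit step passes (2) because the whole segment is feasible. The same argument at $b$ leads back to $a$. □

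In particular, every bounded real algebraic set is covered by part (i). For quadratic equations, one test point is enough.

## 4. Generic problems

We first perturb only the constraints.

**Theorem 5.** *Let $c$ be smooth and $3m_e>2n$. For Lebesgue almost every polynomial map $q:\mathbb R^n\to\mathbb R^{m_e}$ of degree at most two, the constraints obtained by adding $q$ to the equalities have no tangent chord and are curved of order two.*

**Proof.** We may assume $\mathcal I=\emptyset$ and $\nu=1$. Put $\tilde c=c+q$. For $v\ne0$, consider the two systems

$$
\tilde c(x)=0,\qquad D\tilde c(x)v=0,\qquad \tilde c(x+v)=0, \tag{11}
$$

$$
\tilde c(x)=0,\qquad D\tilde c(x)v=0,\qquad D^2\tilde c(x)[v,v]=0. \tag{12}
$$

In each system, the $3m$ left-hand sides form a surjective affine function of $q$. The solutions $(q,x,v)$ thus form a manifold of codimension $3m>2n$, whose projection to the space of $q$ has measure zero. So for almost every $q$, neither system has a solution. In particular, there is no tangent chord.

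If (10) failed with $r=2$, there would be bounded sequences $x_j$ and $s_j\ne0$ for which $\tilde c(x_j)$, $D\tilde c(x_j)s_j$ and $\tilde c(x_j+s_j)$ are all $o(\|s_j\|^2)$. A subsequential limit with $s\ne0$ solves (11). If $s_j\to0$, Taylor's theorem shows that a limit of $(x_j,s_j/\|s_j\|)$ solves (12). Both cases are excluded. □

Far fewer constraints suffice if the objective is also generic. Tangent chords may then exist, but the iteration cannot keep using them.

For the rest of this section, let $\mathcal I=\emptyset$ and $p=n-m\ge1$, and fix a smooth positive definite field $B(x)$. Let $\mathcal X$ be the space of smooth pairs $\omega=(f,c)$, with locally uniform convergence of all derivatives. It is a separable Fréchet space. A property is *generic* if it holds outside a countable union of nowhere dense sets.

The step sizes are taken from a set $\mathcal A$, and we treat two cases together:

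$$
\begin{array}{lll}
\mathcal A=(0,1], & m\ge3, & \kappa:=m-2;\\
\mathcal A=\{1,t,t^2,\dots\}, & m\ge2, & \kappa:=m-1.
\end{array} \tag{13}
$$

In both cases $\kappa\ge1$. We need a standard form of parametric transversality.

**Lemma 5.** *Let $\Omega\subset\mathcal X\times\mathbb R^N$ be open and let $N'>N$. Let $G:\Omega\to\mathbb R^{N'}$ be continuous, and $C^1$ on finite-dimensional affine slices. Suppose that at each zero of $G$ the derivative along some such slice is onto. Then $G(\omega,\cdot)$ has no zero for generic $\omega$.*

**Proof.** Cover $\Omega$ by countably many products $V\times K\subset\Omega$ with $V$ closed and $K$ compact. The set $E$ of those $\omega\in V$ for which there is a zero in $K$ is closed.

Let $\omega\in E$. By compactness, there is one finite-dimensional space $W\subset\mathcal X$ such that the restriction of $G$ to $(\omega+W)\times\mathbb R^N$ is a submersion at all zeros $(\omega+w,\xi)$ with $w$ small and $\xi\in K$. These zeros lie in a manifold of dimension less than $\dim W$, whose projection to $W$ has measure zero. Hence $E$ has no interior point. □

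Call a problem *regular* if $A$ has rank $m$ on $\mathcal F$ and all critical points of $f|_{\mathcal F}$ are nondegenerate. Regularity is generic. Indeed, on each compact set it is an open condition, and by Sard's theorem it is obtained by adding almost any constant to $c$ and then almost any linear function to $f$.

Let $z$ be a KKT point of a regular problem, and let $i(z)$ be its Morse index on $\mathcal F$. By (7), $z$ is a hyperbolic zero of $d$. Its unstable manifold $W^u(z)$ lies in $\mathcal F$ and has dimension $i(z)$. Its stable manifold $W^s(z)\subset\mathbb R^n$ has codimension $i(z)$ and is transversal to $\mathcal F$.

A *chain* is a list of jumps $(a_j,\alpha_j)$, $j=1,\dots,q$, with $\alpha_j\in\mathcal A$ and landing points $b_j$, such that $a_{j+1}$ lies on the orbit of $b_j$ for $j<q$. It is *closed* if $a_1$ lies on the orbit of $b_q$. It is a *connection* from $z^-$ to $z^+$ if $a_1\in W^u(z^-)$ and $b_q\in W^s(z^+)$. A nonconstant orbit in $W^u(z^-)\cap W^s(z^+)$ counts as a connection with $q=0$.

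Finally, define the functions

$$
g_0=d^T\nabla^2c_1\,d,\qquad g_{j+1}=\nabla g_j^Td .
$$

**Lemma 6.** *In either case of (13), a generic problem is regular and has the following properties.*

(a) *Every chain has fewer than $p$ jumps.*

(b) *If there is a connection from $z^-$ to $z^+$, then $i(z^+)<i(z^-)$.*

(c) *The functions $g_0,\dots,g_n$ have no common zero at which $d\ne0$.*

**Proof.** We apply Lemma 5 to countably many systems of equations.

*Chains.* If some $a_j$ is repeated, the chain contains a closed chain without repetitions. It is therefore enough to exclude three kinds of chains with distinct points $a_j$: closed chains, chains with $p$ jumps, and connections with $i(z^+)\ge i(z^-)$.

Every chain solves

$$
b_j-a_j-\alpha_jd(a_j)=0\qquad(j\le q), \tag{14}
$$

$$
c(b_j)=0\quad(j\le q),\qquad a_{j+1}-\varphi_{\tau_j}(b_j)=0\quad(j<q). \tag{15}
$$

The unknowns are $a_j,b_j\in\mathbb R^n$ and $\tau_j\in\mathbb R$. In the first case of (13), the numbers $\alpha_j>0$ are also unknowns. In the second case we fix them, in countably many ways. We work on the open set where the flows are defined, the $a_j$ are distinct, and $d(a_j)\ne0$.

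In (14)–(15), the number of unknowns minus the number of equations is $n-1-q\kappa$. The end conditions change it as follows.

| Kind of chain | End condition | Unknowns minus equations |
|---|---|---|
| closed | $a_1=\varphi_{\tau_q}(b_q)$ | $-q\kappa$ |
| $q=p$ | $c(a_1)=0$ | $p-1-p\kappa$ |
| connection | $a_1\in W^u(z^-)$, $b_q\in W^s(z^+)$ | $i(z^-)-i(z^+)-1-q\kappa$ |

All three numbers are negative in the cases to be excluded.

To write the last end condition as equations, we use the stable manifold theorem [14]. Near a hyperbolic zero, the local stable and unstable manifolds are graphs determined by the field in a small ball. They depend continuously on the field and smoothly on finite-dimensional parameters. We require $\varphi_{-T}(a_1)$ and $\varphi_T(b_q)$ to lie on these graphs, where $T$ is an integer and the closed balls contain no $a_j$. Since $\mathcal X\times\mathbb R^{2n}$ is second countable, countably many such descriptions cover all cases.

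It remains to check surjectivity. Equations (15) and the end conditions have independent derivatives with respect to the unknowns: first vary the $b_j$, and then the $a_j$. For a connection, this uses the transversality of $W^s(z^+)$ and $\mathcal F$.

We control (14) by perturbing the problem. Fix $j$ and $w\in\mathbb R^n$. Evaluate $d$, $A$, $B$ and the multiplier $\lambda$ at $a_j$, and put

$$
\Delta A=-\frac{d\,w^TA}{\|d\|^2},\qquad \Delta g=-Bw-\Delta A\,\lambda.
$$

Let $\chi$ be a smooth function of compact support that equals one near the origin. Perturb $(f,c)$ in the direction

$$
\chi\big((x-a_j)/\rho\big)\,\big(\Delta g^T(x-a_j),\ \Delta A^T(x-a_j)\big).
$$

Differentiating $\nabla f+Bd+A\lambda=0$ and $A^Td+c=0$ shows that the variation of $d(a_j)$ is $w$. For small $\rho$, the variation of $d$ vanishes at the other points $a_i$ and on the two balls.

The variation of $c$ is $\mathcal O(\rho)$. The variation of $d$ is bounded independently of $\rho$ and is supported within $\mathcal O(\rho)$ of $a_j$. Each orbit segment involved is at $a_j$ for at most one instant. By the variation of constants formula and dominated convergence, the variation of its end point tends to zero with $\rho$.

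We can thus prescribe the variation of (14) with an arbitrarily small effect on the other equations. The full derivative is onto, and Lemma 5 applies.

*Connections with $q=0$.* Choose a point $x$ of the orbit outside the two balls, such that one coordinate of $x$ is rational and the same coordinate of $d(x)$ is nonzero. Fixing that coordinate and requiring $x\in W^u(z^-)$ gives $n-i(z^-)+1$ equations that are independent in $x$. The condition $x\in W^s(z^+)$ adds $i(z^+)$ equations. The total exceeds $n$ if $i(z^+)\ge i(z^-)$.

Let $x'$ be a slightly later point of the orbit. Perturb $f$ by $\chi\psi$, where $\psi$ vanishes on the orbit near $x'$ and $\chi\ge0$ is a narrow bump at $x'$. This does not affect the first group of equations. Along the orbit, it changes $d$ by $-\chi\operatorname{grad}\psi$, where the gradient is taken on $\mathcal F$ in the metric $B$.

Normalize the time integral of $\chi$ to one and shrink its support. The variation of $\varphi_T(x)$ then tends to the image of $-\operatorname{grad}\psi(x')$ under the linearized flow. The vector $\operatorname{grad}\psi(x')$ can be any tangent vector that is $B$-orthogonal to $d(x')$. Together with the tangent space of $W^s(z^+)$, which contains $d(x')$, these vectors span $\mathbb R^n$. Lemma 5 applies again. This completes (a) and (b).

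*Property* (c). By induction, $g_j(x)$ equals $D^{j+2}c_1(x)[d,\dots,d]$ plus terms that involve derivatives of $f$ and $c$ of order at most $j+1$. Perturb $c_1$ by the polynomials $y\mapsto(d(x)^T(y-x))^{j+2}$, $j=0,\dots,n$. If $d(x)\ne0$, the resulting derivative of $(g_0,\dots,g_n)(x)$ is triangular with nonzero diagonal. There are $n+1$ equations in $n$ unknowns, so Lemma 5 gives (c). □

**Theorem 6.** *Let $\mathcal I=\emptyset$ and $m<n$. Fix the field $B(x)$ and one of the cases (13). For a generic smooth problem, every bounded admissible sequence with $B_k=B(x_k)$ and $\alpha_k\in\mathcal A$ converges to a KKT point.*

*In particular, for a generic problem with $m\ge2$, every infinite run of Algorithm A with $B_k=B(x_k)$ that satisfies A1–A3 converges to a KKT point.*

**Proof.** Let the problem be as in Lemma 6, and let $\mathcal L\subset\mathcal F$ be the set of accumulation points. The field $d$ is bounded and Lipschitz on a compact neighbourhood of $\mathcal L$, which contains all late iterates.

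Put $\tau_k=\sum_{i<k}\alpha_i$. There is a constant $C$ such that, for all large $k<l$ and every KKT point $z\in\mathcal L$,

$$
\|x_l-x_k-(\tau_l-\tau_k)d(x_k)\|\le C(\tau_l-\tau_k)^2, \tag{16}
$$

$$
\|x_l-x_k\|\le\big(e^{C(\tau_l-\tau_k)}-1\big)\|x_k-z\|. \tag{17}
$$

The first bound follows by summing $\alpha_i(d(x_i)-d(x_k))$. The second follows from $\|d(x_i)\|\le C\|x_i-z\|$ and the discrete Gronwall inequality.

(1) *Limit paths.* Let $X$ be the piecewise linear path with $X(\tau_k)=x_k$. Suppose that a subsequence $x_{k_j}$ converges to a point that is not a KKT point. By the Arzelà–Ascoli theorem, we may assume that $X(\tau_{k_j}+\cdot)$ converges locally uniformly to a path $Y:\mathbb R\to\mathbb R^n$. Applying the same theorem to distance functions, we may assume that the sets $\{\tau_k-\tau_{k_j}:k\ge0\}$ converge to a closed set $\mathbb T$ containing $0$.

Then $Y(\mathbb T)\subset\mathcal L$, and (16)–(17) hold for $Y$ at pairs of times in $\mathbb T$. By (16), $Y$ follows the flow on every interval contained in $\mathbb T$. Each gap $(\tau,\tau+\alpha)$ of $\mathbb T$ is a limit of single steps. Hence $\alpha\in\mathcal A$ and

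$$
Y(\tau+\alpha)=Y(\tau)+\alpha\,d(Y(\tau)).
$$

By (17), $Y$ is constant after any time in $\mathbb T$ at which it is a KKT point. Let $\tau^*\in(0,\infty]$ be the first such time. If $\tau^*$ is finite, (17) also shows that it is the right end of a gap. From now on we consider only gaps before $\tau^*$. Each of them is a jump.

(2) *There are finitely many gaps.* Let $\mathcal N$ be the closed set of times at which gaps accumulate. It lies in $\mathbb T\cap(-\infty,\tau^*)$, so $d\ne0$ on $Y(\mathcal N)$. Every jump $(a,\alpha)$ of $Y$ satisfies

$$
0=c_1(a+\alpha d(a))=\tfrac12\alpha^2g_0(a)+\mathcal O(\alpha^3).
$$

The lengths of accumulating gaps tend to zero, so $g_0=0$ on $Y(\mathcal N)$.

Suppose that $\mathcal N$ is nonempty and has no isolated point. If $g_j$ vanishes on $Y(\mathcal N)$, then difference quotients along $\mathcal N$, together with (16), show that $g_{j+1}$ vanishes there too. This contradicts Lemma 6(c).

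Suppose that $\mathcal N$ has an isolated point. On one side of it there are infinitely many consecutive gaps, separated by points or by intervals of flow. They give arbitrarily long chains, contrary to Lemma 6(a).

Thus $\mathcal N$ is empty. Consecutive gaps form chains, so there are fewer than $p$ gaps in all.

Before the first gap and after the last, $Y$ is a bounded orbit of a gradient flow with isolated zeros. It therefore has limits $z^-$ and $z^+$ as $\tau\to-\infty$ and $\tau\to+\infty$. These are KKT points in $\mathcal L$, and $Y$ is a connection between them. Lemma 6(b) gives

$$
i(z^+)<i(z^-). \tag{18}
$$

(3) *Convergence.* Parts (1) and (2) show that $\mathcal L$ contains a KKT point. Choose one, $z$, of least index, and suppose that $x_k\not\to z$. Take $\rho>0$ such that $\|x_k-z\|>\rho$ infinitely often, and such that the closed ball $U$ of radius $(1+C)\rho$ about $z$ contains no other KKT point.

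Choose $l_j\to\infty$ with $x_{l_j}\to z$. Let $k_j$ be the first later index with $\|x_{k_j}-z\|>\rho$. Then $x_{k_j}\in U$, and $\tau_{k_j}-\tau_{l_j}\to\infty$ by (17).

For a limit path along these indices, $Y(0)$ is not a KKT point and $Y(\tau)\in U$ for all $\tau\le0$. Hence $z^-=z$, and (18) contradicts the choice of $z$.

The statement on Algorithm A follows from Lemma 4. □

For arbitrary step sizes, neither Theorem 5 nor Theorem 6 holds with fewer constraints.

**Theorem 7.** *Let $\mathcal I=\emptyset$ and $1\le m<n$.*

(i) *If $3m\le2n$, there is a nonempty open set of smooth constraint maps that satisfy the hypotheses of Theorem 2.*

(ii) *If $m\le2$, there is a nonempty open set of problems in $\mathcal X$, each of which has an admissible sequence with $B_k=I$ that satisfies A1–A3 and has no KKT accumulation point.*

**Proof.** Write points as $(x',x'')\in\mathbb R^p\times\mathbb R^m$. Put $a=0$ and $b=(e,0)$, where $\|e\|=1$. Let $Q:\mathbb R^p\times\mathbb R^p\to\mathbb R^m$ be symmetric and bilinear, and let $E\subset\mathbb R^n$ be a subspace of dimension $p$.

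There is a constraint map with a compact connected feasible set, on which $A$ has full rank, that is given by $x''=\frac12Q(x',x')$ near $a$ and by $b+E$ near $b$. To obtain it, transport the standard equations of a $p$-sphere by a diffeomorphism of $\mathbb R^n$. The diffeomorphism exists by the disc theorem [11, Chapter 8]: for $n\ge2$, any two orientation-preserving embeddings of two disjoint closed $n$-balls in $\mathbb R^n$ differ by a diffeomorphism of $\mathbb R^n$.

(i) On $\mathcal F\times\mathcal F$ near $(a,b)$, the equation of a tangent chord $(x,y)$ is

$$
y''-\tfrac12Q(x',x')-Q(x',y'-x')=0.
$$

Its derivative maps $(\xi,u)\in\mathbb R^p\times E$ to $u''-Q(\xi,e)$. Since $m\le2p$, we can choose $Q$ and $E$ so that this map is onto. The chord then persists under small perturbations of $c$, and so does the regular compact component that contains it.

(ii) Choose $Q(e,e)\ne0$. Since $m\le2$, we can choose $E$ so that $E$, $(e,0)$ and $(0,Q(e,e))$ span $\mathbb R^n$. Construct $f$ as in Theorem 2. The arc ends in a geodesic, so at $a$ we have $\gamma'=(e,0)$ and $\gamma''=(0,Q(e,e))$.

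In the definition of $\Psi$, let $\alpha$ vary near $\frac12$, and use the section $\{\sigma=\sigma_1+\vartheta\}$ with $\vartheta$ near zero. The fixed point $a(\alpha,\vartheta)$ of $\Psi$ is a smooth function of these parameters. At $(\frac12,0)$, the estimate in the proof of Theorem 2 gives

$$
\partial_\alpha a=\mathcal O(e^{-T_0}),\qquad \partial_\vartheta a=\gamma'+\mathcal O(e^{-T_0}).
$$

Since $d=2\gamma'$ on the end of the arc, the point $b(\alpha,\vartheta)=a+\alpha d(a)$ satisfies

$$
\partial_\alpha b=2\gamma'+\mathcal O(e^{-T_0}),\qquad \partial_\vartheta b=\gamma'+\gamma''+\mathcal O(e^{-T_0}).
$$

For large $T_0$, the map $(\alpha,\vartheta)\mapsto c(b(\alpha,\vartheta))$ is therefore a submersion at its zero $(\frac12,0)$.

For every nearby problem, this map has a nearby zero, and $\|D\Psi\|<1/4$ still holds at the fixed point. At such a zero, $b$ is feasible, and so is $a$ by (7). Lemma 3 gives the required sequence. □

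## 5. Local convergence

We return to the general problem (P) and add one assumption.

**A4** The sequence $\{x_k\}$ converges to a point $x^*$, and $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$.

This assumption concerns the quality of the directions. It is what linear independence, strict complementarity, second-order sufficiency and the projected Dennis–Moré condition are normally used to obtain; see [3]. The analysis in [17] also uses correction steps and assumes that $\|d_k\|$ is small relative to the relaxation sequence. Neither is needed here.

**Theorem 8.** *Suppose that Algorithm A does not stop and that A1–A4 hold. Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** Put $\epsilon_k=\|x_k-x^*\|$. For large $k$ we have $\|x_k+d_k-x^*\|\le\epsilon_k/2$. Hence $\|d_k\|\le\frac32\epsilon_k$ and

$$
\epsilon_{k+1}^2\le(1-\alpha_k/2)^2\epsilon_k^2\le\epsilon_k^2-\tfrac34\alpha_k\epsilon_k^2. \tag{19}
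$$

Let $\rho=\frac49\theta\mu$. By (9),

$$
\alpha_k\ge\min\Big\{1,\frac{\rho}{(k+1)\epsilon_k^2}\Big\}.
$$

If $\epsilon_k^2>\rho/(k+1)$ for all large $k$, then (19) reduces $\epsilon_k^2$ by at least $3\rho/(4(k+1))$ at each step. This is impossible, because the harmonic series diverges.

So $\epsilon_k^2\le\rho/(k+1)$ for some large $k$. Then $\alpha_k=1$ and $\epsilon_{k+1}^2\le\epsilon_k^2/4\le\rho/(k+2)$. By induction, all later steps are unit steps, and A4 gives the rate. □

## 6. Examples

**Example 1 (orthogonality constraints).** Let the variable be a matrix $X$, and let the constraints be the entries of $X^TX-I$ on and above the diagonal. Choose $\nu=1$, $\mu<1$ and a starting point with $h_0<1$.

All iterates of Algorithm A satisfy $\|X^TX-I\|_2\le h\le R_0<1$. This set is compact, and the constraint gradients are independent on it. Thus A1–A3 hold for every smooth objective and all bounded, uniformly positive definite matrices $B_k$. By Theorems 3 and 4, every accumulation point is a KKT point and the iteration complexity is $\mathcal O(\varepsilon^{-2})$. The method uses no objective value and no Lipschitz constant.

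**Example 2 (one extra variable).** Add to any problem (P) a variable $w$ and the constraint $w=\|x\|^2$. At a KKT point the multiplier of this constraint is zero, so the KKT points of the two problems correspond. The paraboloid contains no line. By Theorem 4, the new constraints are curved of order two with $\nu=1$. Every problem (P) therefore has an equivalent form to which Theorem 3 applies, provided that the run satisfies A1–A3.

**Example 3 (the exponent is sharp).** Let $r\ge2$ be even and $\nu=1$, and consider

$$
\min u^2\quad\text{s.t.}\quad w-u^r=0.
$$

The polynomial $(u+1)^r-u^r-ru^{r-1}$ has a positive lower bound on $\mathbb R$. By homogeneity, the linearization error of a step $s$ is at least a constant multiple of $|s_u|^r$. On compact sets we also have $|s_w|\le C|s_u|+\ell(x;s)+h(x)$. So the constraint is curved of order $r$.

Let $u_k=(-1)^k\rho\,(k+1)^{-1/r}$ with $\rho>0$ small, and start at $(u_0,u_0^r)$. Take unit steps whose first component is $d_u=u_{k+1}-u_k$ and whose second component $d_w$ is determined by the linearized constraint. Then

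$$
h_{k+1}\le\frac{(2r+2)\rho^r}{k+1},\qquad d_w=\mathcal O(\rho^r).
$$

These steps solve the subproblems with $B_k=\operatorname{diag}(\beta_k,1)$, where

$$
\beta_k=\frac{|u_k|}{|u_k|+|u_{k+1}|}\,\big(2+ru_k^{r-2}d_w\big).
$$

For small $\rho$ we have $\beta_k\in[\frac12,3]$, the multipliers $-d_w$ are bounded, and every unit step passes (2). This is therefore a run of Algorithm A that satisfies A1–A3, with $\|d_k\|\ge\rho(k+1)^{-1/r}$ for all $k$. The exponent in Theorem 3(ii) is attained.
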